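# The Limits of Predicting Market Counterfactuals Using Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to build a small model of a large market is to predict how prices respond when supplies change. We determine how large such a model must be in the worst case when each of $k$ designated supplies can move by up to 10%. We show that in a linear Fisher market the price of one item can encode an arbitrary Boolean function on $2^{\Omega(k)}$ such shocks, even though that item receives a $1/\mathrm{poly}(k)$ share of all spending. Predicting the $k$ designated prices to relative error $\epsilon\le 1/100$ takes $(1/\epsilon)^{\Theta(k)}$ bits, even when their shares are at least $\mathrm{poly}(\epsilon/k)$. Predicting all prices by grouping items into representatives, with spending-weighted error $\epsilon\le k^{-C}$ for a constant $C$, takes $\exp((1/\epsilon)^{\Theta(k)})$ representatives. We then give two settings where compression is possible. For CES buyers with elasticity of substitution $1+\sigma\ge2$, the size needed for 1% accuracy is $2^{\Theta(\min\{k,\sigma^2\})}$, up to a factor polynomial in $k$. For linear markets with bounded degrees outside the designated items and inverse-polynomial designated shares, it is polynomial in $k$ at every fixed accuracy.

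## 1 Introduction

Kroer, Peysakhovich, Sodomka and Stier-Moses (2019) proposed solving a large Fisher market through an *abstraction*: a smaller market whose equilibrium is lifted back to the original. Their guarantees concern a single supply vector. They identify counterfactual prediction as a motivation for abstraction, and leave it as a future direction.

Counterfactuals are where a small model is most useful, since it can be built once and then queried many times. Suppose that an analyst cares about $k$ *focal* items in a very large market. She may spend unlimited time studying the market, and she only asks about modest shocks and items of non-negligible size. One might expect a model of size polynomial in $k$ to be enough.

We show that it is not. In the worst case, no description of the market improves on a table of all the answers, except in the constant in the exponent. The lower bound already holds at 1% accuracy. It applies to any data structure, and to any smaller linear market with real-valued parameters. For representative items, which must also predict the non-focal prices, the right bound at inverse-polynomial error is doubly exponential.

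The lower bounds come from a universality theorem. Buyers pick the cheapest good and goods go to the highest bidder, so buyers can act as AND gates and items as OR gates. The difficulty is that each gate needs money to move the next one. A typical function needs exponentially many gates, so the direct construction leaves the output item with an exponentially small share of the market. We arrange for the same money to serve exponentially many different shocks.

We then ask which features of a market cause this. The hard markets have perfect substitutes and dense valuations. Polynomial-size descriptions exist at every fixed accuracy if we bound the elasticity of substitution. They also exist if we bound the degrees and the focal shares are inverse polynomial.

## 2 Related Work

Eisenberg (1961) showed that homothetic buyers with fixed budgets aggregate into a single buyer. Our results imply that this buyer's utility can be exponentially hard to describe, even if only its approximate price response on $k$ items is wanted. The Sonnenschein–Mantel–Debreu theorem (Debreu 1974) realizes arbitrary excess demands using general preferences and endowments. Our markets have linear utilities, fixed budgets and unique prices.

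Hsu et al. (2016) and Liao et al. (2023) study markets in which one side is sampled, with bounds that depend on the size of the other side. We allow both sides to be arbitrarily large. Balcan and Harvey (2018) show that gross-substitutes valuations have no concise approximations. There the complexity sits in one valuation, whereas here it arises from the interaction of linear buyers. Circuits have been embedded in markets with piecewise-linear utilities to prove computational hardness (Chen and Teng 2009, Deligkas et al. 2024). Our bounds are unconditional and concern markets that are easy to solve.

The closest question in graph algorithms is that of preserving the minimum cuts between $k$ terminals. For exact preservation there is a doubly exponential upper bound (Hagerup et al. 1998), an exponential lower bound (Krauthgamer and Rika 2013), and a doubly exponential lower bound for contractions (Karpov et al. 2017). Approximate versions are studied by Andoni et al. (2014) and Chen and Tan (2024). Our upper bound for representatives adapts the idea of Hagerup et al. of merging nodes that behave alike in every scenario.

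Our main construction combines two earlier ideas. The first is that any function becomes cheap when its cost is averaged over a large symmetric family (Razborov 1992, Potechin 2017). Potechin's construction has linear depth, and we pay a constant factor in money per layer. We obtain logarithmic depth by using squared distances to isolate a point, as in constructions of graphs with many induced matchings (Behrend 1946, Ruzsa and Szemerédi 1978, Alon et al. 2012).

Our positive results write equilibrium in terms of relative changes (Dekle et al. 2008). They use a contraction familiar from unbalanced transport (Chizat et al. 2018), and sparse sampling (Kearns et al. 2002).

## 3 Counterfactuals in Fisher Markets

A market has buyers $i$ with budgets $B_i>0$, divisible items $j$ with supplies $s_j>0$, and values $v_{ij}\ge0$. Every buyer values some item and every item is valued by some buyer. In a *linear* market, buyer $i$ spends her whole budget on items that maximize her bang per buck $v_{ij}/p_j$. Prices are in equilibrium if this can be done so that each item $j$ receives exactly $s_jp_j$. In a *CES* market with parameter $\sigma\ge1$, she instead divides her budget in proportion to $(v_{ij}/p_j)^\sigma$. Positive equilibrium prices exist in both cases (Eisenberg 1961).

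**Definition 1.** Fix $k$ focal items. A *shock* $z\in\mathcal Z=[0.9,1.1]^k$ multiplies the supply of each focal item $j$ by $z_j$. We set $z_j=1$ for other items. Let $p(z)$ be the resulting equilibrium prices. The *response* and the *share* of item $j$ are
$$y_j(z)=\ln\frac{p_j(z)}{p_j(\mathbf 1)}\qquad\text{and}\qquad \frac{s_jp_j(\mathbf 1)}{\sum_iB_i}.$$

Throughout, $k$ is at least a sufficiently large constant. The symbol $C$ and the constants in asymptotic notation are absolute.

In a CES market, let $b_{ij}$ be the spending at $z=\mathbf 1$. Define probability vectors $\alpha_i$ and $\gamma_j$ by $\alpha_{ij}=b_{ij}/B_i$ and $\gamma_{ji}=b_{ij}/(s_jp_j(\mathbf 1))$. Put
$$u_i(y)=-\frac1\sigma\ln\sum_j\alpha_{ij}e^{-\sigma y_j},\qquad 
\Phi_j(y)=\frac{1}{1+\sigma}\Big(\ln\sum_i\gamma_{ji}e^{\sigma u_i(y)}-\ln z_j\Big).\tag{1}$$
When log prices change by $y$, spending becomes $b_{ij}e^{\sigma(u_i(y)-y_j)}$. Market clearing is therefore the equation $y=\Phi(y)$. For any probability vectors $\alpha_i,\gamma_j$, the map $\Phi$ is a contraction in the sup norm with factor $\kappa=\sigma/(1+\sigma)$.

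We will use the following standard property, whose proof also shows that prices are unique.

**Lemma 1.** *In a linear or CES market, $\|y(z)-y(z')\|_\infty\le\|\ln z-\ln z'\|_\infty$. In particular $\|y(z)\|_\infty\le1/9$.*

*Proof.* For CES markets, (1) gives $\|y-y'\|_\infty\le\kappa\|y-y'\|_\infty+(1-\kappa)\|\ln z-\ln z'\|_\infty$.

For linear markets, let $\lambda=\max_jp'_j/p_j$, attained on the set $J$. A buyer who spends on $J$ at $p'$ spends only on $J$ at $p$. Hence $\lambda\sum_Jz'_js_jp_j\le\sum_Jz_js_jp_j$, and so $\lambda\le\max_jz_j/z'_j$. The other direction is symmetric. ∎

For $\eta\le1/2$ we fix a grid $\Gamma_\eta\subset\mathcal Z$ of at most $\eta^{-k}$ shocks such that every $z$ has a grid point $z'$ with $\|\ln z-\ln z'\|_\infty\le\eta$.

## 4 Abstractions for Counterfactuals

**Question 1 (Main Question).** How large must an abstraction be if it is to predict prices for every $z\in\mathcal Z$?

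We consider two notions. The first puts no restriction on the form of the abstraction.

**Definition 2.** A class of markets has *$\epsilon$-sketches of size $b$* if each market in it can be encoded in $b$ bits so that a fixed decoder, given the code and any $z\in\mathcal Z$, returns every focal response $y_j(z)$ to within $\epsilon$.

The second follows Kroer et al. (2019), where each item inherits the price of its representative. We also allow a fixed change of units for each item.

**Definition 3.** An *$\epsilon$-abstraction with $r$ representative items* assigns each item $j$ a class $J(j)\in[r]$ and a factor $c_j>0$. For every $z\in\mathcal Z$ it provides class prices $\pi_J(z)>0$ with
$$\sum_js_j\,\big|c_j\pi_{J(j)}(z)-p_j(z)\big|\le\epsilon\sum_iB_i .$$

For a single supply vector, one class would suffice. The size of these abstractions is therefore due entirely to counterfactuals.

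**Result 1 (Informal Statement).** For linear markets, the worst-case size of a sketch is exponential in $k$. At inverse-polynomial error, the worst-case number of representative items is doubly exponential in $k$.

To state the main technical result, fix integers $\ell\ge1$ and $Q\ge2$, and let
$$X=\{0,\dots,Q-1\}^\ell,\qquad \delta=\frac1{20(Q-1)}.$$
For $x\in X$, write $x_{\ell+i}=Q-1-x_i$. We use $2\ell$ *input items*. The shock $z^x$ multiplies the supply of input $c\in[2\ell]$ by $e^{-2\delta x_c}\in[0.9,1]$ and changes nothing else.

**Theorem 1 (Universality).** *For every $f:X\to\{0,1\}$ there is a linear market with $(\ell Q)^{O(\ell)}$ buyers and items, including $2\ell$ input items and an output item $o$, such that*
$$|\ln p_o(z^x)-\delta f(x)|\le\delta/50\qquad\text{for all }x\in X.$$
*The inputs and the output each have share at least $(\ell Q)^{-C}$.*

For $Q=2$, supply cuts of less than 10% thus switch the output between two prices about 5% apart, according to any prescribed truth table. We prove the theorem in the next two subsections.

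### 4.1 Circuits as Markets

A *circuit* is an acyclic network of leaves, AND gates and OR gates. Each leaf tests a condition $x_c\ge a$, with $c\in[2\ell]$ and $a\in\{0,\dots,Q-1\}$. AND gates read OR gates, and OR gates read leaves and AND gates. Fan-in and fan-out are unrestricted. An empty OR is false and an empty AND is true.

On input $x$, a gate is *active* if it is a true OR or a false AND. Its *witnesses* are the nodes it reads that have the same truth value.

**Definition 4.** Positive node weights $w_g$ are *admissible* if, for every $x\in X$, each active gate can split its weight among its witnesses so that every node $g$ receives at most $w_g/2$ in total.

**Lemma 2.** *Take a circuit with admissible weights of total $W$, and an integer $\Lambda\ge100W/\delta$. There is a linear market with total budget at most $(2\ell+2)\Lambda$, input items of supply $\Lambda$, and an item of supply $w_g$ for each OR gate $g$, with the following property. For each $x\in X$, the input prices are at least 1, and there is a $\rho$ with $|\ln\rho|\le\delta/50$ such that*
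$$p_g(z^x)=\rho\, e^{\delta g(x)}\qquad\text{for every OR gate }g.$$

*Proof.* Let $H=e^\delta$. Add a *reserve item* of supply $\Lambda$. The buyers are as follows, and all unlisted values are zero.

- Each input item has a private buyer with budget $\Lambda$ who values only that item.
- A reserve buyer with budget $\Lambda$ values the reserve item and every OR item at 1.
- Each leaf or AND gate $g$ is a buyer with budget $w_g$. She values the reserve item at $1/H$. She values at 1 every OR item that $g$ reads or that reads $g$. A leaf testing $x_c\ge a$ also values input $c$ at $e^{2\delta a-3\delta/2}$.

Fix $x$. Let $L_c$ be the total weight of the false leaves that test input $c$. Let $W'$ be the total weight of all AND gates and all true leaves. Set
$$p_c=e^{2\delta x_c}\Big(1+\frac{L_c}\Lambda\Big),\qquad p_{\rm reserve}=\rho,\qquad p_g=\rho H^{g(x)},\qquad 
\rho=\frac{\Lambda+W'}{\Lambda+\sum_{g\text{ OR}}w_gH^{g(x)}} .$$
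Then $|\ln\rho|\le2W/\Lambda\le\delta/50$ and $1+L_c/\Lambda\le e^{\delta/100}$.

We first identify optimal items for each buyer.

- A false leaf gets bang per buck at least $e^{\delta/2-\delta/100}>1/\rho$ from her input item, so that item is her best choice.
- A true leaf gets at most $e^{-3\delta/2}<1/(\rho H)$ from her input item. All OR gates adjacent to a true leaf or true AND gate are true. These items and the reserve item are therefore optimal for such a buyer, each giving $1/(\rho H)$.
- A false AND gate gets her optimum $1/\rho$ from her witnesses.
- The reserve buyer gets her optimum $1/\rho$ from the false OR items and the reserve item.

We now clear the market using only these items. Private buyers and false leaves spend on their input items, which clears those items. Each false AND gate spends her budget according to her split.

The cost $\rho Hw_g$ of each true OR item is charged to its witnesses in proportion to its split. A witness of weight $w$ pays at most $\rho Hw/2\le w$ in total. True leaves and true AND gates spend their remaining money on the reserve item.

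A false OR item has so far received at most $w_g/2\le\rho w_g$. The reserve buyer pays the balances, which total at most $\rho W\le\Lambda$, and spends the rest on the reserve item. All budgets are now spent and all other items clear. By the definition of $\rho$, the reserve item clears too. ∎

**Example 1.** Write $f$ as an OR, over $t\in f^{-1}(1)$, of AND gates testing $x=t$. On input $t$ the output has a single witness. Each AND gate must therefore outweigh the output, whose share is then $O(1/|f^{-1}(1)|)$. This only shows that the prices of negligible items are hard to predict.

### 4.2 Every Function Has a Light Circuit

**Lemma 3.** *Every $f:X\to\{0,1\}$ is computed by an OR gate of weight 1 in a circuit with $(\ell Q)^{O(\ell)}$ nodes and admissible weights of total $W=(\ell Q)^{O(1)}$. The total $W$ does not depend on $f$.*

*Proof.* Let $q=\ell(Q-1)^2+1$. Norms and inner products below are taken on the first $\ell$ coordinates. For $x,t\in X$ we have $\|x-t\|^2\equiv0\pmod q$ if and only if $x=t$.

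*Step 1: modular tests are light.* Consider a test $\sum_{i\le\ell}\phi_i(x_i)\equiv0\pmod q$, where each $\phi_i$ takes values in $\{0,\dots,q-1\}$.

The condition $x_i=a$ is an AND of two leaves. Each bit of $\phi_i(x_i)$, and its negation, is an OR of at most $Q$ such conditions. Carry-save addition replaces three summands by two in constant depth. In depth $O(\log\ell)$ it therefore reduces the sum to two numbers of $O(\log\ell q)$ bits. Any function of those bits has a formula of depth $O(\log \ell q)$. After pushing negations down, we obtain a fan-in-two AND/OR formula of depth $O(\log\ell Q)$.

Insert unary gates so that the types alternate and the root has whichever type we want. Give the root any weight $w$, and give nodes at depth $d$ weight $2^dw$. Every non-root node has one parent, of half its weight, so the weights are admissible within the formula. Their total is $(\ell Q)^{O(1)}w$.

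*Step 2: the circuit.* Let $\mathcal H$ be the group of affine maps $\mathbb Z_q^\ell\to\mathbb Z_q$, and let $N=|\mathcal H|=q^{\ell+1}$. For $t\in X$ define $e_t\in\mathcal H$ by $e_t(x)=\|t\|^2-2\langle t,x\rangle$. Then
$$(h+e_t)(x)+\|x\|^2\equiv h(x)+\|x-t\|^2\pmod q.\tag{2}$$
We use the following gates, with one copy of each of the first four for every $h\in\mathcal H$.

| Gate | Type | Value | Weight |
|---|---|---|---|
| $U_h$ | AND, root of its own formula | $h(x)+\lVert x\rVert^2\equiv0$ | $8q^2/N$ |
| $E_h$ | OR, root of its own formula | $h(x)\equiv0$ | $4q/N$ |
| $O_h$ | OR | $\bigvee_{t\in f^{-1}(1)}U_{h+e_t}$ | $4q/N$ |
| $A_h$ | AND | $E_h\wedge O_h$ | $2q/N$ |
| $o$ | OR | $\bigvee_hA_h$ | $1$ |

If $h(x)\not\equiv0$, then $A_h$ is false. If $h(x)\equiv0$, then (2) shows that $U_{h+e_t}$ is true exactly when $t=x$, so $A_h=O_h=f(x)$. The second case holds for exactly $N/q$ maps $h$. Hence $o$ computes $f$. By Step 1, the size and total weight are as claimed.

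*Step 3: admissibility.* Fix $x$. If $o$ is active, it gives $q/N$ to each of its $N/q$ witnesses, which is half of their weight. An active $A_h$ gives its weight $2q/N$ to one false gate among $E_h$ and $O_h$. No other gate reads these two.

It remains to treat the active gates $O_h$. By (2), whether $U_{h+e_t}$ is true depends on $h$ only through the residue $a=h(x)$. For each residue $a$ for which $O_h$ is true, fix one $t(a)\in f^{-1}(1)$ with $a+\|x-t(a)\|^2\equiv0$. Let $O_h$ give all its weight to $U_{h+e_{t(a)}}$.

A gate $U_{h'}$ can then be chosen only by the gates $O_h$ with $h=h'-e_{t(a)}$ for some $a$. There are at most $q$ of these. So $U_{h'}$ receives at most $4q^2/N$, which is half of its weight. ∎

*Proof of Theorem 1.* Apply Lemma 2 to this circuit with $\Lambda=\lceil100W/\delta\rceil$. The total budget is $(\ell Q)^{O(1)}$. The inputs and the output have supply at least 1. By Lemma 1, their prices at $z=\mathbf 1$ are at least $1/2$. ∎

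### 4.3 How Large Must an Abstraction Be?

**Theorem 2 (Sketches).** *Let $0<\epsilon\le1/100$.*

1. *Linear and CES markets have $\epsilon$-sketches of size $(1/\epsilon)^{O(k)}$.*
2. *Linear markets whose focal shares are all at least $(\epsilon/k)^C$ need size $(1/\epsilon)^{\Omega(k)}$.*
3. *Linear markets whose focal shares are all at least $1/(4k)$ need size $2^{k^{\Omega(1)}}$.*

*The two lower bounds also apply to the number of buyers and items in a linear market, with arbitrary real parameters, that reproduces the focal responses to within $\epsilon$.*

*Proof.* For part 1, tabulate the focal responses on $\Gamma_{\epsilon/2}$ to precision $\epsilon/2$, and apply Lemma 1.

For part 2, take $\ell=\lfloor(k-1)/2\rfloor$ and $Q=1+\lfloor1/(100\epsilon)\rfloor$. Then $\delta\ge5\epsilon$ and $Q\ge\epsilon^{-1/8}$. Make the inputs and the output of Theorem 1 focal. Here and below, we pad to exactly $k$ focal items by adding isolated items, each with unit supply and one buyer of unit budget.

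Consider the functions with $f(0)=0$. A sketch estimates $y_o(z^x)-y_o(z^0)$ to within $2\epsilon$. It therefore estimates $\delta f(x)$ to within $2\epsilon+\delta/25<\delta/2$. So the sketch determines $f$, and has at least $Q^\ell-1$ bits.

For part 3, take $Q=2$ and the largest $\ell$ with $2\ell\Lambda+1\le k$. Since $\Lambda=\ell^{O(1)}$, we have $\ell=k^{\Omega(1)}$. Split each input into $\Lambda$ identical focal items of unit supply, and shock them together. This leaves prices unchanged. After padding, the total budget is at most $2k$, so each focal share is at least $1/(4k)$. The same decoding gives a lower bound of $2^\ell-1$ bits.

The statement about real parameters is proved in Appendix A.1. ∎

**Theorem 3 (Representative Items).** *For $0<\epsilon\le1/100$, every linear market has an $\epsilon$-abstraction with $\exp((1/\epsilon)^{O(k)})$ representative items. Its class prices are the equilibrium prices of a linear market whose number of buyers obeys the same bound. For $\epsilon\le k^{-C}$, some linear markets need $\exp((1/\epsilon)^{\Omega(k)})$ representative items, however the class prices are computed.*

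The proof is in Appendix A.2. The lower bound runs the circuits for all functions $f$ side by side in one market.

## 5 When Do Small Abstractions Exist?

In Lemma 3, a small price change redirects a buyer to one of exponentially many items. We now limit first the strength of this substitution, and then the number of alternatives.

### 5.1 Bounded Elasticity

**Theorem 4.** *Let $\sigma\ge1$ and $0<\epsilon\le1/100$. CES markets with parameter $\sigma$ have $\epsilon$-sketches of size*
$$k^2\log k\cdot\exp\big(O(\sigma^2\log^2(1/\epsilon))\big).$$
*For $\epsilon=1/100$, the optimal size is $2^{\Theta(\min\{k,\sigma^2\})}$, up to a factor polynomial in $k$.*

At 1% accuracy, CES markets therefore have polynomial-size sketches exactly when $\sigma=O(\sqrt{\log k})$. The theorem assumes nothing about shares, and its lower bound uses a focal item with a very small share.

The sketch starts at a focal item, samples its buyers in proportion to their spending, samples the items those buyers purchase, and continues to a bounded depth. The proof is in Appendix A.3.

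### 5.2 Sparse Linear Markets

**Theorem 5.** *Let $\Delta\ge2$ and $0<\epsilon\le1/100$. Consider linear markets in which each buyer values at most $\Delta$ items, each non-focal item is valued by at most $\Delta$ buyers, and each focal share is at least $\theta$. These markets have $\epsilon$-sketches of size*
$$k^2\log k\cdot(2/\theta)^{O(\epsilon^{-2}\log(1/\epsilon)\log^2\Delta)}.$$

For fixed $\epsilon$ and $\Delta$ and inverse-polynomial shares, this is polynomial in $k$. Without the degree bound, Theorem 2 gives $2^{\Omega(k)}$. The proof is in Appendix A.4.

## 6 Conclusion and Future Directions

A linear market with unique, easily computed prices can have a response to $k$ supply shocks that admits no short approximate description. Guarantees for small counterfactual abstractions must therefore use some structure in the market, and bounded elasticity and sparsity are two kinds that suffice.

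Several questions remain open. For shares of order $1/k$ and fixed accuracy, our bounds are $2^{k^{\Omega(1)}}$ and $2^{O(k)}$. Our lower bounds concern individual prices, or averages at inverse-polynomial error. We do not know whether a fixed spending-weighted error on the focal prices allows polynomial-size sketches for all linear markets. Finally, the sketches of Section 5 are data structures, and it would be useful to realize them as small markets.

## A Appendix

### A.1 Markets with Real Parameters

We use the following bound (Warren 1968, Pollack and Roy 1993): $K$ real polynomials of degree at most $D$ in $n$ variables realize at most $O(KD)^n$ sign vectors in $\{-,0,+\}^K$.

Let $T=Q^\ell$. Suppose that each of the $2^{T-1}$ hard markets in Theorem 2 is reproduced by a linear market with at most $r$ buyers and items. In that market, $f(x)=1$ if and only if $p_o(z^x)>e^{\delta/2}p_o(z^0)$. Fix the numbers of buyers and items, for which there are at most $r^2$ choices. The market then has $O(r^2)$ real parameters.

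By cancelling cycles, equilibrium spending can be supported on a forest that meets every buyer and item. There are at most $2^{r^2}$ such forests. Given a forest, equal bang per buck fixes the price ratios in each tree, and the tree's total budget fixes their scale. The spending on each edge is then also determined. All these quantities are rational functions of the parameters, of degree $r^{O(1)}$.

The forest gives an equilibrium if its edges have positive values, nonnegative spending and optimal bang per buck. These are $r^{O(1)}$ sign conditions. Collect them for all $x$ and all forests, together with the comparison above for all $x$ and all pairs of forests.

The signs of these $T2^{O(r^2)}$ polynomials determine $f$. Hence $T-1=O(r^2(r^2+\log T))$, which gives $r=\Omega(T^{1/4})$. ∎

### A.2 Proof of Theorem 3

*Lower bound.* Let $\ell=\lfloor(k-1)/2\rfloor$ and $T=Q^\ell$. Take the disjoint union of the circuits of Lemma 3 for all $2^T$ functions $f$, and multiply all weights by $2^{-T}$. Lemma 2 gives a market with total budget $B=(\ell Q)^{O(1)}$. For each $f$ it has an output item of supply $2^{-T}$ and price $\rho(x)e^{\delta f(x)}$. The inputs are focal.

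For suitable constants $c$ and $C$, the choice $Q=\lfloor\epsilon^{-c}\rfloor$ and the assumption $\epsilon\le k^{-C}$ give $Q\ge2$ and $\epsilon B\le\delta/400$.

Fix an $\epsilon$-abstraction. Call $(f,x)$ *bad* if the predicted log price of output $f$ at $z^x$ is wrong by at least $\delta/5$. A bad pair has absolute price error at least $\delta/10$, so at most a $1/40$ fraction of the pairs are bad. At least half of the functions therefore have at most $T/20$ bad points. Call these functions *good*.

Suppose that good functions $f$ and $f'$ are in the same class. On at least $9T/10$ points,
$$\big|\delta(f(x)-f'(x))-\ln(c_f/c_{f'})\big|<2\delta/5 .$$
So $f-f'$ is constant on those points. It follows that $f'$ is within Hamming distance $T/10$ of $f$, of the constant 0, or of the constant 1. A Hamming ball of this radius has at most $2^{T/2}$ elements. Each class thus contains at most $3\cdot2^{T/2}$ good functions, and there are at least $2^{T/2}/6$ classes.

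*Upper bound.* Choose units so that $\sum_iB_i=1$, all prices at $z=\mathbf 1$ equal 1, and $\max_jv_{ij}=1$ for each $i$. The factors $c_j$ undo this change of units. Let $u_i(z)=\ln\min_jp_j(z)/v_{ij}$. Then $|u_i|,|y_j|\le1/9$. Also $\ln v_{ij}\le y_j-u_i$, with equality wherever $i$ spends.

Let $\eta$ be a small constant times $\epsilon^2$. Group together the items whose values $y_j(z)$, rounded to multiples of $\eta$, agree at every $z\in\Gamma_\eta$. Keep the focal items as singletons. Group the buyers in the same way using $u_i(z)$. Each side has at most $k+(1/\eta)^{\eta^{-k}}$ groups. Form a market on the groups by adding budgets, adding supplies, and setting $\tilde v_{IJ}=\max_{i\in I,j\in J}v_{ij}$.

Fix $z\in\Gamma_\eta$. Let $y_J,u_I$ be the rounded values, and let $\tilde y_J,\tilde u_I$ be the logarithms of $\tilde p_J$ and of $\min_J\tilde p_J/\tilde v_{IJ}$ in the equilibrium of the grouped market. Put $d_J=\tilde y_J-y_J$ and $d_I=\tilde u_I-u_I$.

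- Where the grouped market spends, $\tilde y_J-\tilde u_I=\ln\tilde v_{IJ}\le y_J-u_I+2\eta$. So $d_J-d_I\le2\eta$.
- Where the original market spends, $y_j-u_i=\ln v_{ij}\le\tilde y_J-\tilde u_I$. So $d_I-d_J\le2\eta$.

Weight each inequality by the corresponding spending, and add. The buyer terms cancel, leaving $\sum_jz_js_j(\tilde p_{J(j)}-p_j)d_{J(j)}\le4\eta$. Replacing $y_{J(j)}$ by $y_j$ costs at most $2\eta$, so
$$\sum_jz_js_j(\tilde p_{J(j)}-p_j)\ln\frac{\tilde p_{J(j)}}{p_j}\le6\eta .$$
The left side is the symmetrized relative entropy of two probability vectors. Pinsker's inequality gives $\sum_jz_js_j|\tilde p_{J(j)}-p_j|\le\sqrt{6\eta}$. Off the grid, Lemma 1 applied to both markets adds $O(\eta)$. The total error is $O(\sqrt\eta)\le\epsilon$. ∎

### A.3 Proof of Theorem 4

Suppose that we replace the vectors $\alpha_i,\gamma_j$ in (1) by other probability vectors, obtaining a map $\hat\Phi$. Call the replacement of $\alpha_i$ *accurate for $z$* if it preserves the mean of $e^{-\sigma y_j(z)}$ to within a factor $e^{\pm\epsilon/8}$. Define accuracy for $\gamma_j$ in the same way, using the mean of $e^{\sigma u_i(y(z))}$. A *step* goes from a buyer or item to a member of the support of its new vector. Let $R=\lceil(1+\sigma)\ln(1/\epsilon)\rceil$.

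**Lemma 4.** *The iterate $\hat\Phi^R(0)_j$ depends only on the vectors of nodes fewer than $2R$ steps from $j$. If these are accurate for $z$, the iterate is within $\epsilon/2$ of $y_j(z)$.*

*Proof.* Each iteration looks two steps ahead. Let $\xi_t$ be the largest error of iterate $t$ over the items within $2(R-t)$ steps of $j$. Then $\xi_0\le1/9$. Each buyer value used in the next iteration has error at most $\xi_t+\epsilon/(8\sigma)$. Hence $\xi_{t+1}\le\kappa \xi_t+(1-\kappa)\epsilon/4$, and $\xi_R\le\kappa^R/9+\epsilon/4\le\epsilon/2$. ∎

The quantities being averaged lie in $[e^{-\sigma/9},e^{\sigma/9}]$. By Hoeffding's inequality, the empirical distribution of $S$ independent samples is inaccurate for a fixed $z$ with probability at most
$$2\exp(-S\epsilon^2e^{-\sigma}/128).\tag{3}$$

*Upper bound.* Take $S=\lceil Ce^{2\sigma}\epsilon^{-3}\rceil$. Starting from a focal item $j$, draw the samples of each node when it is first reached. At most $S^{2R}$ nodes are relevant. By (3) and a union bound, for each fixed $z$ all of them are accurate with probability at least $3/4$.

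To evaluate the iterate, it suffices to store the unrolled $S$-ary tree of depth $2R$, recording at each item node its focal index, if any. This takes $O(S^{2R}\log k)$ bits.

Store $O(k\log(1/\epsilon))$ independent trees for each focal item, and answer with the median at the nearest point of $\Gamma_{\epsilon/2}$. By Chernoff's bound and a union bound, some choice of trees has error at most $\epsilon/2$ for all focal items and grid points. Lemma 1 covers the remaining shocks. Since $R\ln S=O(\sigma^2\log^2(1/\epsilon))$, the size is as stated. At $\epsilon=1/100$, Theorem 2 gives the alternative bound $2^{O(k)}$.

*Lower bound.* We may assume that $\sigma$ is large. Choose positive integers $d\le\sigma/100$ and $L\le\sigma/2$ with $2dL+3\le k$ and $dL=\Theta(\min\{k,\sigma^2\})$. We encode an arbitrary $f:\{0,1\}^{dL}\to\{0,1\}$.

In the variables $P_j=e^{-\sigma y_j}$ and $D_i=e^{-\sigma u_i}$, the equilibrium equations read
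$$D_i=\sum_j\alpha_{ij}P_j,\qquad P_j=\Big(z_j\Big/\sum_i\frac{\gamma_{ji}}{D_i}\Big)^{\kappa}.$$
We first choose $\alpha$ and $\gamma$ freely, and realize them by a market afterwards.

A *source* is a focal item with a private buyer, each putting all its weight on the other. A source has $P_j=z_j^\sigma$. Let $A=e^{\sigma/11}$, so that shocks in $\mathcal Z$ can give a source any value in $[1/A,A]$. On input $x$, the source $(a,b)$ has value $1/A$ if $x_a=b$ and value $A$ otherwise. Two further sources have the constant values $A^{-1/2}$ and $A^{1/2}$.

Create an item for each binary string $\tau$ of length $0,d,\dots,(L-1)d$. Identify a string of length $dL$ with the first constant source if $f$ is 0 there, and with the second otherwise. Item $\tau$ puts weight $2^{-d}$ on each buyer $(\tau,t)$, for $t\in\{0,1\}^d$. That buyer puts weight $2^{-d}$ on item $\tau t$, and splits the rest equally among the $d$ sources $(|\tau|+a,t_a)$. The root item is focal and is not shocked.

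Let $\tau t$ be a prefix of $x$, and suppose that $P=P_{\tau t}$ lies in $[A^{-0.6},A^{0.6}]$. Since $2^d\le A^{0.1}$,
$$D_{(\tau,t)}=2^{-d}P\,(1+O(A^{-0.3})),\qquad D_{(\tau,t')}\ge\frac A{2d}\quad\text{for }t'\ne t.$$
It follows that $\ln P_\tau=\kappa\ln P+O(A^{-0.3})$. The errors along the path of $x$ total $O(\sigma A^{-0.3})=o(1)$, so the assumed range is maintained by induction. The root response is therefore $(-1)^{f(x)}\kappa^L/22+o(1)$. As $\kappa^L\ge1/2$, it has absolute value greater than $1/50$, and its sign reveals $f(x)$.

It remains to realize these weights. Any nonnegative matrix $b$ with positive row and column sums is the equilibrium spending of a CES market: take the row sums as budgets, the column sums as supplies, $v_{ij}=b_{ij}^{1/\sigma}$, and unit prices.

Give each private edge spending 1. Define the height of any other node as the length of its longest path to a source. If a node of height $h\ge1$ should put weight $\omega$ on an edge, give that edge spending $\eta^h\omega$. As $\eta\to0$, the induced $\alpha$ and $\gamma$ converge to the chosen ones. The fixed points also converge, since $\Phi$ is a uniform contraction.

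For small $\eta$, a $1/100$-sketch therefore determines $f$, and needs at least $2^{dL}$ bits. ∎

### A.4 Proof of Theorem 5

**Lemma 5.** *Suppose that each buyer values at most $\Delta$ items. Let $p$ and $\tilde p$ be the linear and CES equilibrium prices for the same data. If item $j$ receives at least a $\theta$ fraction of the spending at $p$, then for all $1\le a\le\sigma$,*
$$|\ln(\tilde p_j/p_j)|\le\frac{\ln(1/\theta)}a+\frac{a\ln\Delta}\sigma .$$

*Proof.* Normalize the total budget to 1. Let $r_j=\tilde p_j/p_j$, and let $\mu_j=s_jp_j$, which is a probability vector.

Fix a buyer. Let $\pi_j$ be her CES spending fractions, and let $j^*$ be any item she buys at $p$. Optimality of $j^*$ gives $\pi_j\le\pi_j/\pi_{j^*}\le(r_{j^*}/r_j)^\sigma$. Summing over the at most $\Delta$ items she values,
$$\sum_j\pi_jr_j^a\le r_{j^*}^a\sum_j\pi_j^{1-a/\sigma}\le\Delta^{a/\sigma}r_{j^*}^a,\qquad
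\sum_j\pi_jr_j^{-a}\ge r_{j^*}^{-a}\sum_j\pi_j^{1+a/\sigma}\ge\Delta^{-a/\sigma}r_{j^*}^{-a}.$$
Average over $j^*$ according to her spending at $p$, and sum over buyers with weights $B_i$. Since CES spending on item $j$ is $\mu_jr_j$, we obtain
$$\mathbb E_\mu r^{1+a}\le\Delta^{a/\sigma}\,\mathbb E_\mu r^a,\qquad \mathbb E_\mu r^{-a}\le\Delta^{a/\sigma}\,\mathbb E_\mu r^{1-a}.$$
By the power mean inequality, both $\|r\|_{L^{1+a}(\mu)}$ and $\|1/r\|_{L^a(\mu)}$ are at most $\Delta^{a/\sigma}$. The claim follows from $\mu_j\ge\theta$. ∎

By Lemma 1, each focal item receives at least a $\theta/2$ fraction of the spending under every shock. Take $a=16\ln(2/\theta)/\epsilon$ and $\sigma=16a\ln\Delta/\epsilon$. Lemma 5 bounds the log price error by $\epsilon/8$, both at $z$ and at $\mathbf 1$. The CES and linear focal responses therefore differ by at most $\epsilon/4$.

We now sketch this CES market. Replace the vector of each focal item by the empirical distribution of $S=\lceil Cke^\sigma\epsilon^{-3}\rceil$ samples. By (3) and a union bound, some choice of samples is accurate on all of $\Gamma_{\epsilon/4}$.

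Every other vector has at most $\Delta$ nonzero entries. Round them up or down to multiples of $1/\lceil16\Delta e^\sigma/\epsilon\rceil$, keeping their sum equal to 1. This replacement is accurate for every shock.

Store the vectors of all nodes fewer than $2R$ steps from the focal set. A shortest path from that set never returns to it, so there are at most $kS\Delta^{O(R)}$ such nodes. Including pointers and probabilities, they take $k^2\log k\cdot\Delta^{O(R)}$ bits.

By Lemmas 1 and 4, the total error is at most $\epsilon/4+\epsilon/4+\epsilon/2=\epsilon$. Substituting $R=O(\epsilon^{-2}\log(1/\epsilon)\log(2/\theta)\log\Delta)$ gives the stated size. ∎
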